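# One Lemma for the Catalog of Steiner Tree Formulations

Claude

*Autonomous unpublished manuscript*

Goemans and Myung proved that the bidirected dicut relaxation of the Steiner tree problem has the same projection onto the edge variables as two vertex weighted undirected relaxations. They also proved that bounded versions of these relaxations give the same optimal value when costs are nonnegative. Their first result uses Gale's theorem on network flows, and their second uses a separate uncrossing argument. We obtain both from one short lemma, applied once with no terminals and once with the given terminals. The proof is self-contained and uses no flow or duality theorem.

## INTRODUCTION

Throughout, $G=(V,E)$ is a finite undirected graph, $T\subseteq V$ is a set of *terminals*, and $r\in T$ is a *root*. Let $N=V\setminus T$, $V_r=V\setminus\{r\}$ and $T_r=T\setminus\{r\}$. Each edge $\{i,j\}$ gives rise to two *arcs* $(i,j)$ and $(j,i)$, and $A$ is the set of all arcs. Given edge costs $l$, the Steiner tree problem asks for a cheapest tree containing $T$.

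Linear programming relaxations of this problem use edge variables $x$ together with various auxiliary variables. Two relaxations have equal values for every $l$ if their projections onto $x$ agree. They have equal values for every $l\ge0$ if these projections have the same *dominant*, where $\operatorname{dom}(X)=\{x: x\ge x'\text{ for some }x'\in X\}$.

The main result of Goemans and Myung [5] is that Wong's dicut relaxation [11] has the same projection $Q_x$ as two undirected relaxations with vertex variables. They prove the same for three bounded analogs, whose common projection is $Q'_x$, and they show that $Q_x=\operatorname{dom}(Q'_x)$. Their proof has two substantial parts. To orient an undirected solution, they build a transportation network and apply Gale's theorem [4]. To pass to a bounded solution, they uncross a smallest violated cut. Vicari [10], building on Chakrabarty, Devanur, and Vazirani [1], later streamlined the projection results for closely related formulations. His argument passes through a multicommodity balance formulation, still uses Gale's theorem, and quotes the dominance result from [5].

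We show that the two parts are the same argument. Lower an edge variable and the variable of one of its endpoints by equal amounts, and continue as long as feasibility allows. With the terminal set $T$, *what remains* is a solution of the bounded relaxation. With no terminals, nothing remains, and *what was removed* is the required orientation. The transportation network and Gale's theorem thus disappear, and no second argument takes their place. The flow formulations of [5] follow as well, without the max-flow min-cut theorem.

The ingredients have a history. The changes of variables in Section 1 come from [5]. The case without terminals is a fractional form of Hakimi's orientation lemma [6], which has short proofs of its own (see [3], Theorem 2.3.2). The case with terminals is an undirected counterpart of Theorem 6 of [5], and is related to a theorem of Lovász [8] and its fractional version by Joó [7]. Combining an extremal choice with submodularity is a classical device, used in Rado's proof of Hall's theorem [9] and in [5, 8]. Feldmann et al. [2] also lower edge and vertex variables together, in order to extract components. Our contribution is the single statement and proof covering both cases, which we have not found in earlier work.

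Section 1 recalls the formulations and rewrites them in terms of one set function. Section 2 proves the lemma. Section 3 applies it with no terminals to get the projection results, and Section 4 applies it with the terminals $T$ to get dominance and independence of the root.

## 1. A REVIEW OF THE FORMULATIONS

For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $\delta^-(S)$ be the set of arcs entering $S$. We omit the braces around a single vertex, write $x(F)=\sum_{e\in F}x_e$, and use the same notation for vectors on arcs or vertices. The unit vector of a vertex $t$ is $\chi^t$. For $w\in\mathbf R^A$, define an edge vector $\bar w$ and a vertex vector $d(w)$ by

$$\bar w_{\{i,j\}}=w_{ij}+w_{ji},\qquad d_i(w)=w(\delta^-(i)).$$

### 1.1. The Bidirected Relaxations

The dicut polyhedron $Q_w$ consists of the vectors $w\ge0$ with $w(\delta^-(r))=0$ and

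$$w(\delta^-(S))\ge1\qquad(r\notin S,\ S\cap T\ne\emptyset).\tag{1}$$

Its bounded analog $Q'_w$ has the further constraints

$$w(\delta^-(S))\ge w(\delta^-(k))\quad(k\in S\subseteq N),\qquad w(\delta^-(k))\le1\quad(k\in V_r).\tag{2}$$

Let $Q_x=\{\bar w:w\in Q_w\}$ and $Q'_x=\{\bar w:w\in Q'_w\}$. Every edge has an arc that does not enter $r$, and raising $w$ on such an arc preserves membership in $Q_w$. Hence $\operatorname{dom}(Q_x)=Q_x$.

### 1.2. The Vertex Weighted Relaxations

The polyhedron $P_{xy}$ consists of the pairs $(x,y)\in\mathbf R^E\times\mathbf R^V$ with

$$x\ge0,\quad x(E)=y(V)-1,\quad y_r=1,\quad x(E(S))\le y(S)-1\quad(S\cap T\ne\emptyset).$$

Its bounded analog $P'_{xy}$ has the further constraints

$$x(E(S))\le y(S)-y_k\quad(k\in S\subseteq N),\qquad y_k\le1\quad(k\in V).$$

Even without the equation $y_r=1$, the constraints of $P'_{xy}$ force $y_k=1$ for all $k\in T$. Thus $P'_{xy}$ does not depend on $r$. In [5], these constant coordinates are omitted.

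The polyhedron $R_{xz}$ consists of the pairs $(x,z)\in\mathbf R^E\times\mathbf R^V$ with

$$x\ge0,\quad z(V)=2,\quad x(\delta(r))+z_r=2,\quad x(\delta(S))+z(S)\ge2\quad(S\cap T\ne\emptyset).$$

Its bounded analog $R'_{xz}$ has the further constraints

$$x(\delta(S))+z(S)\ge x(\delta(k))+z_k\quad(k\in S\subseteq N),\qquad x(\delta(k))+z_k\le2\quad(k\in V).$$

### 1.3. The Slack Function

The *slack function* of a pair $(x,y)$ is

$$\sigma(S)=y(S)-x(E(S))\qquad(S\subseteq V).$$

It is linear in $(x,y)$, and $\sigma(k)=y_k$. In these terms, $P_{xy}$ is given by

$$x\ge0,\qquad\sigma(V)=\sigma(r)=1,\qquad\sigma(S)\ge1\quad(S\cap T\ne\emptyset),\tag{3}$$

and $P'_{xy}$ is given by (3) and

$$\sigma(S)\ge\sigma(k)\quad(k\in S\subseteq N),\qquad\sigma(k)\le1\quad(k\in V).\tag{4}$$

An arc with its head in $S$ either enters $S$ or lies inside it. Therefore,

$$\text{the slack function of }(\bar w,d(w))\text{ is }S\mapsto w(\delta^-(S)).\tag{5}$$

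**Proposition 1.**

(a) *The invertible substitution $z_i=2y_i-x(\delta(i))$ maps $P_{xy}$ onto $R_{xz}$ and $P'_{xy}$ onto $R'_{xz}$.*

(b) *Let $w\ge0$ and $\Phi(w)=(\bar w,d(w)+\chi^r)$. Then $w\in Q_w$ iff $\Phi(w)\in P_{xy}$, and $w\in Q'_w$ iff $\Phi(w)\in P'_{xy}$.*

*Proof.* (a) The substitution gives $x(\delta(S))+z(S)=2\sigma(S)$, which turns the constraints on $(x,z)$ into (3) and (4).

(b) By (5), the slack function of $\Phi(w)$ is $\sigma(S)=w(\delta^-(S))+\chi^r(S)$. So $\sigma(V)=1$, and $\sigma(S)\ge1$ whenever $r\in S$. The rest of (3) says that $w(\delta^-(r))=0$ and that (1) holds. Given (3), condition (4) is (2). ∎

## 2. THE REDUCTION LEMMA

Let $U\subseteq V$, possibly empty. Set $h(S)=1$ if $S$ meets $U$, and $h(S)=0$ otherwise. Call $(x,y)$ *$U$-feasible* if $x\ge0$ and $\sigma(S)\ge h(S)$ for all $S\subseteq V$. For such a pair, call a set $R$ *tight* if $\sigma(R)=h(R)$.

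*Intersecting with a tight set never increases the slack.* Indeed, $\sigma(S)+\sigma(R)-\sigma(S\cup R)-\sigma(S\cap R)$ is the $x$-weight of the edges between $S\setminus R$ and $R\setminus S$, and so is nonnegative. If $R$ is tight, then $\sigma(S\cup R)\ge h(S\cup R)\ge h(R)=\sigma(R)$. Hence

$$\sigma(S\cap R)\le\sigma(S)\qquad(S\subseteq V,\ R\text{ tight}).\tag{6}$$

**Lemma 2.** *Let $(x,y)$ be $U$-feasible. There is an arc vector $w\ge0$ such that $(x',y')=(x-\bar w,\ y-d(w))$ is $U$-feasible and its slack function $\sigma'$ satisfies $\sigma'(V)=\sigma(V)$ and*

$$y'_k\le\sigma'(S)\qquad(k\in S\subseteq V).$$

*Proof.* The vectors $w\ge0$ for which $(x',y')$ is $U$-feasible form a polytope containing $0$. Choose one that maximizes $w(A)$. By (5),

$$\sigma'(S)=\sigma(S)-w(\delta^-(S)),$$

and in particular $\sigma'(V)=\sigma(V)$.

Fix $k\in S$. For each edge $\{i,k\}$ with $x'_{\{i,k\}}>0$, the value $w_{ik}$ cannot be raised, so some set that is tight for $(x',y')$ contains $k$ but not $i$. Intersect $S$ with one such set for each of these edges. The result $S_0$ contains $k$, and no edge of positive $x'$-weight joins $k$ to another vertex of $S_0$. Applying (6) to each intersection, we get

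$$\sigma'(S)\ \ge\ \sigma'(S_0)\ =\ y'_k+\sigma'(S_0\setminus\{k\})\ \ge\ y'_k.\qquad∎$$

Every $(x,y)\in P_{xy}$ is $T$-feasible. Sets meeting $T$ are covered by (3), and every other set satisfies $\sigma(S)\ge\sigma(S\cup\{r\})-y_r\ge0$.

## 3. THE EXTENDED DESCRIPTIONS OF $Q_x$ AND $Q'_x$

We first take $U=\emptyset$.

**Proposition 3.** *For every $(x,y)\in P_{xy}$ and $t\in T$, there is a $w\ge0$ with $\bar w=x$ and $d(w)=y-\chi^t$.*

*Proof.* Since $(x,y)$ is $T$-feasible, $(x,y-\chi^t)$ is $\emptyset$-feasible, and its slack at $V$ is $0$. Apply Lemma 2 to this pair. For every vertex $k$,

$$0\le\sigma'(k)=y'_k\le\sigma'(V)=0.$$

So $y'=0$. Then $x'(E)=y'(V)-\sigma'(V)=0$, and $x'=0$. ∎

The main equivalence, together with its bounded version ([5], Theorems 2–5), is now immediate.

**Theorem 4.** $\operatorname{proj}_x(P_{xy})=\operatorname{proj}_x(R_{xz})=Q_x$ *and* $\operatorname{proj}_x(P'_{xy})=\operatorname{proj}_x(R'_{xz})=Q'_x$.

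*Proof.* By Proposition 3 with $t=r$, every point of $P_{xy}$, and hence every point of $P'_{xy}$, is $\Phi(w)$ for some $w\ge0$. Proposition 1(b) then gives $\Phi(Q_w)=P_{xy}$ and $\Phi(Q'_w)=P'_{xy}$. Project onto $x$ and use Proposition 1(a). ∎

The other choices of $t$ yield the two flow formulations of [5]. Let $f=(f^k)_{k\in T_r}$ range over families of nonnegative unit flows, where $f^k$ goes from $r$ to $k$. Define

$$
\begin{aligned}
Q_{wf}&=\{(w,f): w\ge0,\ w(\delta^-(r))=0,\ f^k\le w\ \ (k\in T_r)\},\\
Q_{xf}&=\{(x,f): x\ge0,\ f^t_{ij}+f^k_{ji}\le x_{\{i,j\}}\ \ (\{i,j\}\in E;\ t,k\in T_r)\}.
\end{aligned}
$$

The conditions $w\ge0$ and $x\ge0$ are redundant unless $T=\{r\}$. As in [1, 10], we obtain each flow as the difference of two orientations.

**Proposition 5.** $\operatorname{proj}_w(Q_{wf})=Q_w$ *and* $\operatorname{proj}_x(Q_{xf})=Q_x$.

*Proof.* Let $w\in Q_w$ and $k\in T_r$. Proposition 3, applied to $\Phi(w)$ with $t=k$, gives $v\ge0$ with $\bar v=\bar w$ and $d(w)-d(v)=\chi^k-\chi^r$. Let $f^k=\max(w-v,0)$, so that $0\le f^k\le w$. Since $\bar v=\bar w$, we have $f^k_{ij}-f^k_{ji}=w_{ij}-v_{ij}$. Summing over $i$ shows that the net inflow at $j$ is $\chi^k_j-\chi^r_j$. Hence $(w,f)\in Q_{wf}$ and $(\bar w,f)\in Q_{xf}$.

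Conversely, a unit flow from $r$ to $k$ puts at least $1$ on $\delta^-(S)$ whenever $k\in S$ and $r\notin S$. So $(w,f)\in Q_{wf}$ implies $w\in Q_w$. Given $(x,f)\in Q_{xf}$, let $w_a=0$ on arcs entering $r$, and $w_a=\max_k f^k_a$ on the other arcs (an empty maximum is $0$). For the same reason, $w\in Q_w$. Since $\bar w\le x$, we get $x\in\operatorname{dom}(Q_x)=Q_x$. ∎

## 4. $Q_x$ IS THE DOMINANT OF $Q'_x$

We now take $U=T$, which gives Corollary 7 of [5].

**Theorem 6.** $Q_x=\operatorname{dom}(Q'_x)$.

*Proof.* Clearly $\operatorname{dom}(Q'_x)\subseteq\operatorname{dom}(Q_x)=Q_x$. Given $x\in Q_x$, choose $y$ with $(x,y)\in P_{xy}$ and apply Lemma 2 with $U=T$. The resulting pair is $T$-feasible and satisfies $\sigma'(V)=1$ and $\sigma'(k)\le\sigma'(S)$ for all $k\in S$. Taking $S=V$ gives $\sigma'(k)\le1$ for all $k$, and so $\sigma'(r)=1$. Thus (3) and (4) hold. By Theorem 4, $x'\in Q'_x$, and $x'\le x$. ∎

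Theorem 6 of [5] is a version of this result in the arc variables. It is not needed for the equivalence of the Steiner tree relaxations, but it also follows from (6).

**Theorem 7.** *For every $v\in Q_w$, there is a $w\in Q'_w$ with $w\le v$. Hence $Q_w=\operatorname{dom}(Q'_w)$ in the space of arcs not entering $r$.*

*Proof.* Choose $w\in Q_w$ with $w\le v$ and $w(A)$ minimum. The pair $\Phi(w)$ is $T$-feasible, with slack $\sigma(S)=w(\delta^-(S))+\chi^r(S)$. Fix $k\in S\subseteq V$. No arc $(i,k)$ of positive weight can be lowered, so each such arc enters a tight set. Intersect $S$ with these sets to get $S_0\ni k$. All these arcs enter $S_0$, so (6) gives $\sigma(S)\ge\sigma(S_0)\ge w(\delta^-(k))$. The cases $S\subseteq N$ and $S=V$ are the inequalities (2). The second assertion follows because $Q_w$ contains $Q'_w$ and is closed upward in that space. ∎

Theorem 7 holds in any digraph as well, since missing arcs can be given weight $0$ in $v$. We conclude with Corollary 8 and Theorem 9 of [5].

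**Corollary 8.** *Let $l\ge0$, and give both arcs of each edge $e$ the cost $l_e$. Then the minimum cost is the same over each of*

$$Q_w,\quad Q_{wf},\quad Q_x,\quad Q_{xf},\quad P_{xy},\quad R_{xz},\quad Q'_w,\quad P'_{xy},\quad R'_{xz},$$

*where the minimum over an empty set is $+\infty$.*

*Proof.* By Theorem 4 and Proposition 5, the image of each polyhedron in the edge variables is $Q_x$ or $Q'_x$. Apply Theorem 6. ∎

**Corollary 9.** *Neither $Q'_x$ nor $Q_x$ depends on the choice of $r\in T$.*

*Proof.* The polyhedron $P'_{xy}$ does not depend on $r$. Its projection is $Q'_x$, and the dominant of that projection is $Q_x$. ∎

## REFERENCES

[1] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani, New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Math. Programming* **130** (2011) 1–32.

[2] A. E. Feldmann, J. Könemann, N. Olver, and L. Sanità, On the equivalence of the bidirected and hypergraphic relaxations for Steiner tree. *APPROX/RANDOM 2014*, LIPIcs **28** (2014) 176–191.

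[3] A. Frank, *Connections in Combinatorial Optimization*. Oxford University Press, Oxford (2011).

[4] D. Gale, A theorem on flows in networks. *Pacific J. Math.* **7** (1957) 1073–1082.

[5] M. X. Goemans and Y.-s. Myung, A catalog of Steiner tree formulations. *Networks* **23** (1993) 19–28.

[6] S. L. Hakimi, On the degrees of the vertices of a directed graph. *J. Franklin Inst.* **279** (1965) 290–308.

[7] A. Joó, Greedoids from flames. arXiv:2008.09107 (2020).

[8] L. Lovász, Connectivity in digraphs. *J. Combin. Theory Ser. B* **15** (1973) 174–177.

[9] R. Rado, Note on the transfinite case of Hall's theorem on representatives. *J. London Math. Soc.* **42** (1967) 321–324.

[10] R. Vicari, Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912 (2020).

[11] R. T. Wong, A dual ascent approach for Steiner tree problems on a directed graph. *Math. Programming* **28** (1984) 271–287.
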